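# Sharp Limits on the False Promises of Regularization in Capacity-Constrained Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastani, Bastani and McLaughlin (2026) show that an accurate, stable and well-specified ridge regression can report a large gain for a policy that has none, even with randomized data and sample splitting. Their example overfills a rarely used location, which the capacities in their refugee matching application forbid. We determine how far the phenomenon extends when capacities equal historical shares. Suppose the true outcome is a location effect plus a covariate effect of variance at most one, so that every reported gain is spurious. Let the model have root mean-squared error $\varepsilon$, and let there be $L\ge\ell=\log(1/\varepsilon)$ locations. For population least-squares fits that apply the same convex penalty to each location's model, the largest spurious gain has order $\varepsilon\sqrt\ell\,\log(2+(\log L)/\ell)$. Ridge regression and the LASSO attain this order. A constant false promise is therefore possible, but it requires a number of locations that is doubly exponential in $1/(\varepsilon\sqrt\ell)$. The requirement is singly exponential for location-specific penalty weights and for $L_2$ boosting. Forests of nested partitions promise at most order $\sqrt\varepsilon$ for any $L$. All of these orders are sharp. For ridge regression with bounded features and a mild lower bound on the penalty, we also prove the upper bound in finite samples, in expectation under sample splitting.

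## 1. Introduction

Data-driven policies are often evaluated by imputing their outcomes from a fitted model. Bastani, Bastani and McLaughlin (2026), henceforth BBM, identify four defenses of this practice:

- **J1:** The model is accurate, stable and calibrated.
- **J2:** Historical treatments were randomized.
- **J3:** The model family contains the truth.
- **J4:** Optimization and evaluation use separate samples.

They prove that the four together do not exclude the winner's curse. In their example, a ridge regression on two locations has vanishing prediction error and yet reports a constant gain where none exists.

The optimized policy in that example sends half of the population to a location whose historical share tends to zero. In BBM's refugee matching study, by contrast, each location's capacity is its observed caseload. The optimizer can then change who goes where, but cannot move the population toward locations with little data.

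We ask whether regularization can still make an accurate model promise a large false gain under this constraint. We construct an example showing that it can. We also prove that the example's enormous number of locations is essentially necessary, for every convex penalty.

### 1.1 Our Contributions

**Sharp rates.** We study randomized trials with additive outcomes, the null model of BBM's simulation, and set capacities equal to historical shares. To isolate the stable bias that survives sample splitting, we first consider population fits under squared loss. The table gives the largest false promise of a model with root mean-squared error $\varepsilon$, for $L\ge\ell=\log(1/\varepsilon)$ and a covariate effect of variance at most one.

| Learner | Largest false promise (order) | Locations needed for a constant promise |
|---|---|---|
| Unrestricted or misspecified | $\varepsilon\sqrt L$ | $L\asymp\varepsilon^{-2}$ |
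| Convex penalty with location-specific weights, or boosting | $\varepsilon\sqrt\ell\,\log(2+L/\ell)$ | $\log L\asymp 1/(\varepsilon\sqrt\ell)$ |
| Convex penalty with a common weight | $\varepsilon\sqrt\ell\,\log(2+(\log L)/\ell)$ | $\log\log L\asymp 1/(\varepsilon\sqrt\ell)$ |
| Forest of nested partitions | $\min\{\varepsilon\sqrt L,\sqrt\varepsilon\}$ | No number suffices |

The first row is essentially classical and serves as a benchmark. The others are Theorems 1 and 4. They hold for any covariate distribution and any number of features.

**A feasible counterexample.** Theorem 3 strengthens BBM's example. It has binary outcomes, respects capacities, satisfies J1–J4, and is accurate at every individual location. It reports an employment rate of at least 61% when every feasible policy achieves 50%.

**Finite samples.** For well-specified ridge regression with bounded features and a penalty that is not too small, Theorem 2 proves the upper bound for the expected optimism under sample splitting. It needs no stability assumption.

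### 1.2 Related Work

**The size of the winner's curse.** Most work concerns selection among noisy, unbiased estimates (Smith and Winkler 2006, Andrews et al. 2024, Berman et al. 2026). Sharp second-moment bounds are known for arbitrary dependence (Arnold and Groeneveld 1979, Aven 1985) and for independent or nonnegatively correlated errors (Viakhirev et al. 2026). All of them are of order $\sqrt L$ times the typical error. We show that errors caused by regularization admit far less amplification.

**Regularization bias.** It is well known that regularizing treatment arms separately can create artificial heterogeneity (Künzel et al. 2019, Nie and Wager 2021). BBM show that an optimizer can exploit such bias. We know of no earlier determination of its worst-case size under capacity constraints. Whether refugee matching works in practice is a separate question, studied with model-free estimators and a randomized trial by Bansak et al. (2026a,b).

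**Techniques.** Our chaining argument is that of Rademacher (1922) and Menshov (1923), in the form for additive variance bounds developed by Móricz (1976). Iterated logarithms arise similarly for linear averages of stationary processes (Gaposhkin 1977). Our construction adapts the Hilbert-matrix form of Menshov's example (see Kwapień and Pełczyński 1970), and our boosting estimate adapts a device of Jones (1987). We apply these tools to nonlinear regularization paths and work out how they interact with location shares, which determine both the shrinkage and the capacities.

## 2. Mathematical Formulation of False Promises

An individual has covariates $X$ and a historical location $T\in\{1,\dots,L\}$ that is independent of $X$, with $\mathbb P(T=t)=p_t>0$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(X)$. We write $\log$ for the base-two logarithm, and $\lesssim$ and $\asymp$ hide absolute constants. A trial is *additive* if its mean outcome is
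$$Q^*(x,t)=g(x)+h_t,\qquad \mathbb E g(X)=0,\qquad \|g\|\le1 .$$

A policy $\pi(t\mid x)$ is *feasible* if $\mathbb E\,\pi(t\mid X)=p_t$ for every $t$. In an additive trial, all feasible policies have true value $\sum_tp_th_t$. For a model $Q$ with residuals $R_t=Q(\cdot,t)-Q^*(\cdot,t)$, the *excess mean-squared error* and the *false promise* are
$$\mathcal E(Q)=\sum_tp_t\|R_t\|^2,\qquad \mathcal P(Q)=\sup_{\pi\text{ feasible}}\sum_t\mathbb E[\pi(t\mid X)R_t(X)] .$$

**Lemma 1.** *Every model satisfies $\mathcal P(Q)\le\sum_t\sqrt{p_t}\|R_t\|\le\sqrt{L\,\mathcal E(Q)}$. For $L\ge2$ and $\varepsilon\le1/2$, some misspecified least-squares fit in an additive trial has $\mathcal E\le\varepsilon^2$ and $\mathcal P\ge\frac45\varepsilon\sqrt{L-1}$.*

*Proof.* The upper bound follows from Cauchy–Schwarz and $\|\pi(t\mid\cdot)\|^2\le p_t$.

For the example, take equal shares and $X=(\tau,\xi)$, where $\tau$ is a uniform location and $\xi$ is an independent uniform sign. Let $Q^*=\xi$, and regress on the single feature $\xi+\varepsilon(L\mathbf 1\{\tau=t\}-1)/\sqrt{L-1}$. The coefficient is $1/(1+\varepsilon^2)$, and $\mathcal E=\varepsilon^2/(1+\varepsilon^2)$. The policy $t=\tau$ promises $\varepsilon\sqrt{L-1}/(1+\varepsilon^2)$. ∎

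Hence no example with a bounded number of locations can reproduce BBM's conclusion while respecting capacities.

We study four kinds of *population fit*. Each has the form $Q(x,t)=h_t+f_t(x)$ with $\mathbb Ef_t=0$. A *convex penalty* is a convex, lower semicontinuous map $\Omega$ from mean-zero functions in $L^2(X)$ to $[0,\infty]$, with $\Omega(0)=0$. Examples include ridge, LASSO, elastic net, kernel and total variation penalties.

- **M1: Common weight.** The functions $f_t$ minimize $\sum_tp_t\|g-f_t\|^2+\lambda\sum_t\Omega(f_t)$ for some $\lambda>0$. Equivalently, with $\mu_t=\lambda/p_t$,
$$f_t=\arg\min_f\ \|g-f\|^2+\mu_t\Omega(f).\tag{1}$$
- **M2: Location-specific weights.** Equation (1) holds with arbitrary $\mu_t>0$.
- **M3: Boosting.** Fix a step size $\nu\in(0,1]$ and a dictionary of mean-zero, unit-norm functions, such as normalized trees. Start from $r_0=g$. Let $e_k$ maximize $|\langle r_k,e\rangle|$ over the dictionary (we assume a maximizer exists), and set $r_{k+1}=r_k-\nu\langle r_k,e_k\rangle e_k$. Location $t$ stops at round $k_t$, so $f_t=g-r_{k_t}$.
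- **M4: Forests.** A random seed $\omega$ determines nested countable partitions of the covariate space, with $\sigma$-fields $\mathcal F^\omega_1\subset\mathcal F^\omega_2\subset\cdots$. Location $t$ uses depth $k_t$, so $f_t=\mathbb E_\omega\,\mathbb E[g\mid\mathcal F^\omega_{k_t}]$.

Population fits describe what a stable learner reports. Suppose that two fitted models are each within root mean-squared distance $\delta$ of $Q$. By the bound in Lemma 1, optimizing with one and evaluating with the other reports a gain within $3\delta\sqrt L$ of $\mathcal P(Q)$.

## 3. Regularization Needs Many Locations to Cause the Winner's Curse

The example in Lemma 1 gives each location its own pattern of errors. Regularization cannot do this, because all locations estimate the same function $g$ and their fits lie on one path. We show that this path can move only by paying in accuracy.

### 3.1 Theoretical Analysis

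Fix $L\ge2$ and $0<\varepsilon\le1/2$. Write $D_t=\|R_t\|^2$, and define
$$\ell=\log(1/\varepsilon),\qquad \Psi(K)=\varepsilon\sqrt{\min\{L,\ell\}}\;\log(2+K/\ell).$$

**Theorem 1.** *Consider additive trials with at most $L$ locations and population fits with $\mathcal E(Q)\le\varepsilon^2$. Up to absolute constants, the supremum of $\mathcal P(Q)$ is*

- *$\Psi(\log L)$ for M1;*
- *$\Psi(L)$ for each of M2 and M3.*

*The lower bounds for M1 and M2 hold for well-specified ridge regression and for the well-specified LASSO. The upper bounds need only the weaker condition $\sum_tp_t(D_t-\min_sD_s)\le\varepsilon^2$.*

We prove the upper bounds here and the lower bounds in Section 4. The first step compares the distance between two fits with the difference in their accuracy.

**Lemma 2.** *Under M1–M3, $D_t\le1$. Under M1 and M2,*
$$(\mu_s+\mu_t)\|R_s-R_t\|^2\le(\mu_s-\mu_t)(D_s-D_t).\tag{2}$$
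*Under M3, $\|R_s-R_t\|^2\le4|D_s-D_t|$.*

*Proof.* Comparing with $f=0$ in (1) gives $D_t\le1$. Strong convexity of (1) gives
$$D_t+\mu_s\Omega(f_t)\ge D_s+\mu_s\Omega(f_s)+\|R_s-R_t\|^2 .$$
Multiply this by $\mu_t$ and add the inequality obtained by exchanging $s$ and $t$. The penalties cancel, leaving (2).

For boosting, put $c_k=\langle r_k,e_k\rangle$ and $E_k=\|r_k\|^2$. Then $E_k-E_{k+1}=\nu(2-\nu)c_k^2\ge\nu c_k^2$, so $E_k\le1$. Given rounds $a<b$, choose $j\in[a,b]$ to minimize $|c_j|$. For $a\le k<b$, the greedy choice at round $j$ implies
$$|\langle r_k-r_{k+1},r_j\rangle|\le\nu|c_k||c_j|\le E_k-E_{k+1}.$$
Summing over $k$ gives
$$\|r_a-r_j\|^2=E_a-E_j-2\langle r_a-r_j,r_j\rangle\le3(E_a-E_j),$$
$$\|r_j-r_b\|^2=2\langle r_j-r_b,r_j\rangle-(E_j-E_b)\le E_j-E_b .$$
The triangle inequality and Cauchy–Schwarz now give $\|r_a-r_b\|^2\le4(E_a-E_b)$. ∎

The second step bounds the largest error that an optimizer can find for an individual.

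**Lemma 3.** *On a finite ordered index set, let $d_t\in[0,d]$ be nonincreasing, and let $u_t$ be nondecreasing with range of length $U$. Suppose that*
$$\|Z_t\|^2\le4d_t,\qquad\|Z_s-Z_t\|^2\le4\min\{1,|u_s-u_t|\}\,|d_s-d_t| .\tag{3}$$
*Then $\|\max_t|Z_t|\|\le2\sqrt d\,(\log(1+U)+6)$.*

*Proof.* Let $q_0=\lceil\log(1+U)\rceil$, and cover the points $u_t$ by a half-open interval of length $2^{q_0}$. At level $q$, divide it into $2^q$ equal half-open cells. Let $a_q(t)$ be the first index in the cell containing $u_t$. Then $a_0(t)$ does not depend on $t$. Also $Z_{a_q(t)}=Z_t$ for large $q$, because $u_s=u_t$ forces $Z_s=Z_t$.

Each level-$q$ cell contains at most one pair $(a_q(t),a_{q+1}(t))$ with distinct entries. By monotonicity, the differences of $d_t$ across these pairs sum to at most $d$. Bounding a maximum of squares by their sum gives
$$\Big\|\max_t|Z_{a_{q+1}(t)}-Z_{a_q(t)}|\Big\|^2\le4d\min\{1,2^{q_0-q}\}.$$
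Sum the square roots over $q\ge0$ and add $\|Z_{a_0(t)}\|\le2\sqrt d$. ∎

*Proof of the upper bounds in Theorem 1.* Order the locations so that $D_1\ge\dots\ge D_L$. Under M1, (2) shows that ordering by increasing $p_t$ achieves this.

Put $Z_t=R_t-R_L$ and $d_t=D_t-D_L$, so that $\sum_tp_td_t\le\varepsilon^2$. Since $\mathbb ER_L=0$, replacing $R_t$ by $Z_t$ does not change $\mathcal P$. Under M1, set $u_t=\log p_t$ and $K=\log L$. Otherwise set $u_t=t$ and $K=L$. Lemma 2 gives (3) in every case, using $|\mu_s-\mu_t|/(\mu_s+\mu_t)=\tanh(\frac12|\ln(\mu_s/\mu_t)|)$ for M1.

If $L<\ell$, the bound in Lemma 1 gives $\mathcal P\le2\varepsilon\sqrt L$, which suffices. Assume now that $L\ge\ell$.

*Grouping by cumulative share.* Define
$$M_t=p_1+\dots+p_t,\qquad S_k=\{t:2^{-k-1}<M_t\le2^{-k}\},\quad k\ge0.\tag{4}$$
Let $U_k$ be the length of the range of $u_t$ on $S_k$, and let $\alpha_k^2=2^{-k}\max_{t\in S_k}d_t$. Set both to zero if $S_k$ is empty. A feasible policy sends mass at most $2^{-k}$ to $S_k$. Cauchy–Schwarz and Lemma 3 therefore give
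$$\mathcal P\le\sum_k2^{-k/2}\Big\|\max_{t\in S_k}|Z_t|\Big\|\lesssim\sum_k\alpha_k\ln(e+U_k).\tag{5}$$

*Bounding the errors.* Consider the nonincreasing function equal to $d_t$ on $(M_{t-1},M_t]$. Its integral is at most $\varepsilon^2$, and on $(2^{-k-2},2^{-k-1}]$ it is at least $\max_{t\in S_k}d_t$. Hence $\sum_k\alpha_k^2\le4\varepsilon^2$. We also have $\alpha_k\le2^{-k/2}$.

*Bounding the ranges.* For every $k\ge0$ and $m\ge1$,
$$U_k\le1+K,\qquad\sum_{k<m}U_k\le m+K .$$
This is immediate when $u_t=t$. Under M1, it follows from $M_t/L\le p_t\le M_t$, since the sets $S_k$ are consecutive blocks.

*Summing.* Take $m=\lceil2\ell\rceil$. Since $U\mapsto\ln^2(e+U)$ is concave, Cauchy–Schwarz and Jensen bound the terms of the last sum in (5) with $k<m$ by
$$2\varepsilon\sqrt m\,\ln(e+1+K/m).$$
The remaining terms sum to at most $4\varepsilon\ln(e+1+K)\le4\varepsilon[\ln m+\ln(e+1+K/m)]$. Both quantities are $O(\Psi(K))$. ∎

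### 3.2 Contextualizing Our Result

Solving $\Psi(K)\asymp\gamma$ and using Lemma 1 gives the following thresholds.

**Corollary 1.** *Fix $\gamma>0$ and let $\varepsilon\to0$. Let $L$ be the least number of locations for which some additive trial and fit have $\mathcal E\le\varepsilon^2$ and $\mathcal P\ge\gamma$. Then $L\asymp\gamma^2/\varepsilon^2$ for unrestricted models, $\log L\asymp\gamma/(\varepsilon\sqrt\ell)$ for M2 and M3, and $\log\log L\asymp\gamma/(\varepsilon\sqrt\ell)$ for M1.*

Misspecification and regularization play parallel roles in BBM's examples. Under capacity constraints, the numbers of locations they need are separated by as much as two exponentials.

The generic passage from population fits to finite samples costs a factor $\sqrt L$. For ridge regression we can avoid this loss. Take a finite-dimensional feature vector $z(x)=(1,\psi(x))$ with $\mathbb E\psi(X)=0$. From $n$ i.i.d. observations, fit $\hat Q(x,t)=z(x)^\top\hat\beta_t$, where
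$$\hat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n\big(Y_i-z(X_i)^\top\beta_{T_i}\big)^2+\lambda\sum_t|\beta_t|_2^2 .\tag{6}$$

**Theorem 2.** *Consider an additive trial with $g=\psi^\top\theta$, $|h_t|\le1$ and $|z|_2^2\le B$. Suppose that $n\lambda\ge B\log(2L)$ and $\mathbb E\,\mathcal E(\hat Q)\le\varepsilon^2$. For every feasible policy chosen independently of the sample, the expected value reported by $\hat Q$ exceeds the true value by at most an absolute constant times $\Psi(\log L)$.*

The proof is in Appendix A. The policy may come from any learner trained on a separate sample.

### 3.3 Connection to Practice

When the weights are only moderately unequal, a simpler bound has a small explicit constant.

**Proposition 1.** *In an additive trial under M1 or M2, let $\kappa=\max_t\mu_t/\min_t\mu_t$ and $\Delta=\max_tD_t-\min_tD_t$. Then $\mathcal P(Q)\le\frac12\sqrt{\Delta\ln\kappa}$.*

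*Proof.* Add an auxiliary fit with residual $R_0$, whose weight is the geometric mean of the extreme weights. Sort the distinct weights. Let $\delta_i$ be the successive gaps in $\ln\mu$, and let $V_i$ be the corresponding increments of the residual. Cauchy–Schwarz gives the pointwise bound
$$\max_t|R_t-R_0|^2\le\tfrac12\ln\kappa\sum_iV_i^2/\delta_i .$$
By (2), $\sum_i\|V_i\|^2/\delta_i\le\Delta/2$. Finally, $\mathcal P\le\|\max_t|R_t-R_0|\|$ because $\mathbb ER_0=0$. ∎

If the weights vary by a factor of 100, the false promise is at most $1.08\sqrt\Delta$, however many locations there are. The gap $\Delta$ can also be estimated. In an additive trial, $D_s-D_t=\mathbb E(Y-f_s(X))^2-\mathbb E(Y-f_t(X))^2$, which is a difference of test errors on pooled data.

## 4. With Enough Locations, the False Promise Returns

Small locations shrink features that large locations retain. We choose the features so that each type of individual is overrated at locations of one particular size.

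### 4.1 Theoretical Analysis

For $0\le j,j'<J$, define
$$O_{jj'}=\frac1{J\sin\big(\pi(j-j'+\frac12)/J\big)} .$$
This matrix is orthogonal. To see this, let $q$ range over $-\frac{J-1}2,\dots,\frac{J-1}2$ in unit steps. Summing a geometric series gives
$$(-1)^{j-j'}O_{jj'}=\frac1J\sum_qe^{2\pi\mathrm iq(j+1/2)/J}\,e^{-2\pi\mathrm iqj'/J},$$
and the right side is an entry of a product of two unitary matrices.

**Individuals.** Fix integers $m,J\ge1$ and a scale $b>0$. For $0\le k<m$, let $w_k=2^{-k}/\zeta$, where $\zeta\in[1,2)$ makes these weights sum to one. Class $(k,j)$ has index $i=kJ+j$ and probability $w_k/J$. The covariate $X$ consists of a class and an independent uniform sign $\xi$.

For $i'=(k',j')$ and an individual in class $(k,j)$, define
$$e_{i'}(X)=-\xi\,\mathbf 1\{k=k'\}\sqrt{J/w_k}\;O_{jj'},\qquad a_{i'}=\frac b{\sqrt{Jw_{k'}}},\qquad g=\sum_{i'}a_{i'}e_{i'} .$$
The functions $e_{i'}$ are orthonormal with mean zero, and $\|g\|^2=b^2\sum_kw_k^{-1}\le2^{m+1}b^2$.

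**Locations.** Class $i=(k,j)$ has its own locations, with total share $w_k/J$.

Under M1, we divide this share equally among $2^{i-k}$ locations. Each then has share $2^{-i}/(J\zeta)$, so its weight $\mu_i$ is proportional to $2^i$. This uses $m$ locations if $J=1$, and at most $2m\,2^{m(J-1)}$ in general.

Under M2 and M3, we use one location per class. Under M2, we set $\mu_i=2^i$.

**Learners.** Put $s_i=\mu_i/\sqrt2$, and restrict the fits to $f=\sum_ic_ie_i$. At a location of class $i$, each of our learners has residual
$$R_i=-\sum_{i'}\phi(i-i'+\tfrac12)\,a_{i'}e_{i'},$$
where $\phi$ is as follows.

- *Ridge.* The penalty $\sum_ic_i^2/s_i$ gives $\phi(y)=1/(1+2^{-y})$.
- *LASSO.* The penalty $\sum_i2a_i|c_i|/s_i$ gives $\phi(y)=\min\{1,2^y\}$.
- *Boosting.* Use the dictionary $\{e_i\}$ with $\nu=1$, breaking ties toward larger indices. Since $a_i$ is nondecreasing, stopping after $mJ-1-i$ rounds gives $\phi(y)=\mathbf 1\{y>0\}$.

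The first two are the usual penalties on rescaled features. In all three cases,
$$0\le\phi(y)\le\min\{1,2^y\},\qquad\phi(y)-\phi(-y)\ge\tfrac16\quad\text{for }y\ge\tfrac12 .\tag{7}$$

**Lemma 4.** *The construction satisfies $\mathcal E\le4mb^2$ and $\mathcal P\ge\frac12mbA_J-\sqrt{\mathcal E}$, where*
$$A_J=\frac1J\sum_{j,j'}\phi(j-j'+\tfrac12)O_{jj'}\ \ge\ \frac{\ln(J+1)}{12\pi}.$$
*For ridge regression, we also have $A_J\ge(\ln J)/\pi-O(1)$.*

*Proof.* Fix $i'=(k',j')$. If $i=(k,j)$ has $k<k'$, then $i'-i\ge k'-k$. By (7),
$$\sum_{i=(k,j)}\frac{w_k}J\,\phi(i-i'+\tfrac12)^2\le\sum_{k\ge k'}w_k+2\sum_{k<k'}w_k4^{k-k'}\le4w_{k'} .$$
Multiplying by $a_{i'}^2$ and summing over $i'$ gives $\mathcal E\le4mb^2$.

Next, send each individual with $\xi=1$ to a uniformly chosen location of their own class. Assign those with $\xi=-1$ according to the historical shares. This policy is feasible, and the second group contributes at least $-\sqrt{\mathcal E}$. A member of the first group in class $(k,j)$ has residual $(b/w_k)\sum_{j'}\phi(j-j'+\frac12)O_{jj'}$. The first group therefore contributes $mbA_J/2$.

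To bound $A_J$, pair the diagonals $j-j'=d$ and $j-j'=-d-1$ for $0\le d<J$. They have $J-d$ and $J-d-1$ entries. The entries of $O$ on them are opposite, and the positive one is at least $1/(\pi(d+1))$. Hence
$$A_J\ge\sum_{d=0}^{J-1}\Big(1-\frac dJ\Big)\frac{\phi(d+\frac12)-\phi(-d-\frac12)}{\pi(d+1)} .$$
Chebyshev's sum inequality gives $\sum_d(1-d/J)/(d+1)\ge\frac12\ln(J+1)$, and the first bound follows from (7). For ridge regression, the numerator is $1-O(2^{-d})$, which gives the second. ∎

*Proof of the lower bounds in Theorem 1.* Let $\mathcal P^*$ be the supremum in question. Take $m=\min\{L,\lfloor\ell\rfloor\}$ and $b=\varepsilon/(2\sqrt m)$. Then $\|g\|\le1$ and $\mathcal E\le\varepsilon^2$. Choose
$$J=1+\max\Big\{0,\Big\lfloor\frac{\log(L/(2m))}m\Big\rfloor\Big\}\ \text{ under M1},\qquad J=\Big\lfloor\frac Lm\Big\rfloor\ \text{ otherwise}.$$
The construction uses at most $L$ locations. With $K$ as in the upper bound, $J\ge K/\ell-1$, where we use $\log(2m)\le m$ under M1. Thus $(J+1)^2\ge J+3\ge2+K/\ell$. Lemma 4 gives
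$$\mathcal P^*\ge c\,\Psi(K)-\varepsilon\tag{8}$$
for an absolute constant $c>0$.

To remove the last term, take two locations with shares $1/3$ and $2/3$. Let $g=\varepsilon e$, where the single feature $e$ equals $-\sqrt2$ with probability $1/3$ and $1/\sqrt2$ otherwise. Use the penalties above with $\mu_t=\lambda/p_t$ and $s=\mu_1/\sqrt2$, or stop boosting after zero and one rounds. The residuals are $-\phi(\frac12)g$ and $-\phi(-\frac12)g$, so $\mathcal E\le\varepsilon^2$.

By (7), sending the individuals with $e<0$ to the first location promises at least $\varepsilon\sqrt2/18\ge\varepsilon/13$. Combining this with (8) gives $14\mathcal P^*\ge c\,\Psi(K)$. ∎

### 4.2 Contextualizing Our Result

The general construction bounds only the variance of $g$. With $m=1$, it also works for binary outcomes.

**Theorem 3.** *For every sufficiently large $L$, there are an additive trial with binary outcomes and at most $L$ locations, and a well-specified ridge regression (6), with the following property. If two models are fitted on independent samples of size $n$, then with probability tending to one as $n\to\infty$:*

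- ***Accuracy:*** *Both predict values in $[0,1]$ and have root excess mean-squared error at most $1/\ln\ln L$ at every location.*
- ***Stability:*** *Their predictions differ by at most $1/L$ everywhere.*
- ***Winner's curse:*** *The second model values the first model's optimal feasible policy at $0.61$ or more. Every feasible policy has true value $0.5$.*

*Proof.* Use the M1 ridge construction with $m=1$, $J=\lfloor\log(L+1)\rfloor$, $b=3/(4\ln J)$ and $h_t=1/2$. It has $2^J-1\le L$ locations.

Since $1/\sin x\le1/x+1$ on $(0,\pi/2]$, each row of $O$ has absolute sum at most $(2/\pi)\ln J+O(1)$. Hence $|g|$ and every $|f_t|$ are at most $3/(2\pi)+o(1)<0.48$. We may therefore draw Bernoulli outcomes with mean $1/2+g$. Moreover, $\|R_t\|\le\|g\|=b$ for every $t$, and Lemma 4 gives
$$\mathcal P\ge\frac3{8\pi}-o(1)>0.119-o(1).$$

Take $\psi_i=\sqrt{s_i}\,e_i$ in (6), with $\lambda$ so small that every $\mu_t\le1/J$. The features are centered, so the population solution is $f_t$ plus the intercept $1/(2+2\mu_t)$. This intercept is within $1/J$ of $1/2$. The covariate space is finite, so both fitted models converge uniformly to this solution almost surely. The three claims follow, using $J\ge\ln L$ for large $L$. ∎

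J2–J4 hold by construction. J1 holds as well, since Jensen's inequality bounds the root mean-squared calibration error at each location by its root excess mean-squared error. In BBM's example, the error at the rare location stays bounded away from zero. Here no location is fitted poorly.

### 4.3 Connection to Practice

The example is extreme. Its location sizes span exponentially many scales, its covariate effect has small variance, and its sample must be very large. Its slow rate, however, is unavoidable. By Theorem 1, a constant false promise under M1 forces a root mean-squared error of order at least $1/(\log\log L\,\sqrt{\log\log\log L})$.

## 5. Accurate Forests Cannot Make a Constant False Promise

The fits of a single tree at increasing depths form a martingale. This removes the growth in $L$ altogether. Averaging over trees can still hide errors, because the errors of different trees may cancel at all but one depth.

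**Theorem 4.** *Let $L\ge2$ and $0<\varepsilon\le1/2$. Over additive trials with at most $L$ locations and population fits M4 with $\mathcal E(Q)\le\varepsilon^2$, the supremum of $\mathcal P(Q)$ has order $\min\{\varepsilon\sqrt L,\sqrt\varepsilon\}$.*

The proof is in Appendix B. Its lower bound uses specially designed partitions, and we do not claim that a standard splitting rule produces them.

## 6. Discussion and Broader Implications

BBM's conclusion survives capacity constraints: J1–J4 do not rule out a constant false promise, even when the model is accurate at every location. For the regularized learners studied here, however, accuracy controls the false promise far more tightly than the generic $\sqrt L$ bound suggests. If an accurate learner of this kind reports a large gain after sample splitting, shrinkage of a common baseline can explain only a limited part of it.

The upper bounds have definite limits. They assume an additive truth, assignment independent of covariates, squared loss, and locations that differ only in the strength of regularization. They do not validate a reported gain when real interactions are present. They also do not conflict with BBM's simulation, whose evaluations reuse or resample the training data.

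Three questions remain open: whether Theorem 2 extends beyond ridge regression, what happens under logistic loss, and whether cross-validation can select the adversarial weights in our lower bound for M2.

## Appendix A. Proof of Theorem 2

We show that the difference between the mean ridge fit and its population version is small and varies smoothly with the location's share. The resolvent and leave-one-out identities below are standard; see Mourtada and Rosasco (2022) for related arguments.

### A.1 Setup

Let $\Sigma=\mathbb Ezz^\top$ and $|v|_\Sigma^2=v^\top\Sigma v$. Put $\Lambda=n\lambda$ and $\eta=B/\Lambda\le1/\log(2L)\le1/2$. For $p\in(0,1]$, let $\chi_i$ be i.i.d. Bernoulli$(p)$ variables independent of the feature vectors $z_i$. Define
$$S=\sum_i\chi_iz_iz_i^\top,\quad H=S-np\Sigma,\quad G=(S+\Lambda I)^{-1},\quad\bar G=(np\Sigma+\Lambda I)^{-1}.$$
For a fixed vector $v$, let $w=\Lambda Gv$, $\bar w=\bar w_v(p)=\Lambda\bar Gv$ and $\tilde w=\tilde w_v(p)=\mathbb Ew$.

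With $\theta_t=(h_t,\theta)$, the mean model $\mathbb E\hat Q$ has residual $-z^\top\tilde w_{\theta_t}(p_t)$ at location $t$. By Jensen's inequality, $\mathcal E(\mathbb E\hat Q)\le\varepsilon^2$. Since the policy is independent of the sample, it suffices to bound $\mathcal P(\mathbb E\hat Q)$.

**Lemma 5.** *We have $|\tilde w-\bar w|_\Sigma\le\eta|\bar w|_\Sigma$, $\ |p\,\partial_p\bar w|_\Sigma\le|\bar w|_\Sigma$ and $|p\,\partial_p\tilde w|_\Sigma\le6|\bar w|_\Sigma$.*

*Proof.* The matrix $N=\mathbb E[HGH]$ satisfies $0\preceq N\preceq\mathbb EH^2/\Lambda\preceq\eta\,np\Sigma$. Taking expectations in $G=\bar G-\bar GH\bar G+\bar GHGH\bar G$ gives
$$\mathbb EG=\bar G+\bar GN\bar G\preceq(1+\eta)\bar G .\tag{9}$$
Thus $\tilde w-\bar w=\bar GN\bar w$. Write $N=\eta\,np\,\Sigma^{1/2}C\Sigma^{1/2}$ with $0\preceq C\preceq I$. The first claim follows from $np\,\Sigma^{1/2}\bar G\Sigma^{1/2}\preceq I$. So does the second, because $p\,\partial_p\bar w=-np\,\bar G\Sigma\bar w$.

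For the third claim, let $w^{(i)}$ and $G^{(i)}$ be computed with $\chi_i$ set to zero. Differentiating the Bernoulli probabilities gives
$$p\,\partial_p\tilde w=\sum_i\mathbb E[w-w^{(i)}]=-\mathbb E\Big[G\sum_i\chi_iz_i\,z_i^\top w^{(i)}\Big].$$
When $\chi_i=1$, we have $z_i^\top w^{(i)}=(1+z_i^\top G^{(i)}z_i)\,z_i^\top w$, and the factor in parentheses is at most 2. For any vector $a$, Cauchy–Schwarz and $GSG\preceq G$ therefore give
$$|a^\top p\,\partial_p\tilde w|\le2\,(\mathbb E\,a^\top Ga)^{1/2}(\mathbb E\,w^\top Sw)^{1/2}.$$
Take $a=\Sigma^{1/2}y$ with $|y|_2=1$. Then (9) gives $\mathbb E\,a^\top Ga\le2/(np)$. Since $w=\bar w-GH\bar w$, we also have
$$(\mathbb E\,w^\top Sw)^{1/2}\le\sqrt{np}\,|\bar w|_\Sigma+(\bar w^\top N\bar w)^{1/2}\le2\sqrt{np}\,|\bar w|_\Sigma .$$
Combining these bounds gives the constant $4\sqrt2<6$. ∎

### A.2 Bounding the False Promise

If $L<\ell$, Lemma 1 suffices, so assume $L\ge\ell$. We split the mean residual into a population part $-z^\top\bar w$ and a remainder $-z^\top(\tilde w-\bar w)$.

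**Population part.** Write $\theta_t=v_1+h_tv_0$, where $v_1=(0,\theta)$ and $v_0=(1,0)$. Since $\Sigma$ is block diagonal, Lemma 5 gives
$$\sum_tp_t\big(|\bar w_{v_1}(p_t)|_\Sigma^2+h_t^2|\bar w_{v_0}(p_t)|_\Sigma^2\big)=\sum_tp_t|\bar w_{\theta_t}(p_t)|_\Sigma^2\le\frac{\varepsilon^2}{(1-\eta)^2}\le4\varepsilon^2.\tag{10}$$
The $v_1$ component is the residual of an M1 ridge fit. Ridge regression is linear in $g$, so Theorem 1 applied to $g/2$ bounds its contribution by $O(\Psi(\log L))$. The $v_0$ component is constant in $x$ and contributes at most $2\varepsilon$.

**Remainder at very small locations.** The remainder at location $t$ has norm at most $\eta|\theta_t|_\Sigma\le1$. By the bound in Lemma 1, the locations with $p_t<\varepsilon^2/L^2$ contribute at most $\varepsilon$ in total.

**Remainder at the other locations.** Fix $v\in\{v_0,v_1\}$. We may assume $|v|_\Sigma>0$, since otherwise its remainder vanishes. Let $U=2\ln(L/\varepsilon)$. For $p=e^{-u}$ with $0\le u\le U$, define
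$$F_u=\frac{z^\top(\tilde w_v-\bar w_v)}{|\bar w_v|_\Sigma}.$$
Lemma 5 gives $\|F_u\|\le\eta$ and $\|\partial_uF_u\|\le7+\eta\le8$. Consequently,
$$\mathbb E\sup_{u\le U}F_u^2\le\|F_0\|^2+2\int_0^U\|F_u\|\,\|\partial_uF_u\|\,du\le\eta^2+16\eta U\lesssim\ell .$$
For any numbers $c_t$, any function $F$ and any feasible policy, Cauchy–Schwarz gives
$$\sum_t\mathbb E[\pi(t\mid X)\,|c_tF(X)|]\le\Big(\sum_tp_tc_t^2\Big)^{1/2}\|F\| .$$
Apply this with $F=\sup_u|F_u|$, taking $c_t=|\bar w_{v_1}(p_t)|_\Sigma$ for $v_1$ and $c_t=h_t|\bar w_{v_0}(p_t)|_\Sigma$ for $v_0$. By (10), each component contributes $O(\varepsilon\sqrt\ell)$. All contributions are therefore $O(\Psi(\log L))$. ∎

## Appendix B. Proof of Theorem 4

### B.1 Upper Bound

Lemma 1 gives $\mathcal P\le\varepsilon\sqrt L$. For the other bound, order the locations by increasing depth. The average error of a single tree is
$$v_t=\mathbb E_\omega\big\|g-\mathbb E[g\mid\mathcal F^\omega_{k_t}]\big\|^2=\langle g,g-f_t\rangle\le\|R_t\|,$$
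and it is nonincreasing in $t$.

Use the groups (4), and let $s$ be the first element of a nonempty $S_k$. Then $M_sv_s^2\le\sum_{t\le s}p_tv_t^2\le\varepsilon^2$, so $v_s\le2^{(k+1)/2}\varepsilon$.

For each $\omega$, apply Doob's $L^2$ maximal inequality, which has constant 2, to the martingale of conditional expectations of $g-\mathbb E[g\mid\mathcal F^\omega_{k_s}]$. The triangle inequality and an average over $\omega$ give $\|\max_{t\in S_k}|R_t|\|\le3\sqrt{v_s}$. As in (5),
$$\mathcal P\le\sum_{k\ge0}3\cdot2^{-k/2}\,2^{(k+1)/4}\sqrt\varepsilon\lesssim\sqrt\varepsilon .$$

### B.2 Lower Bound

Let $\delta=\min\{\varepsilon\sqrt L,\sqrt\varepsilon\}$ and use equal shares. Draw the following independently:

- an integer $C$ with $\mathbb P(C=c)\propto e^{-\delta|c|}$;
- $\sigma$ uniform on $\{-1,0,1\}$;
- $\tau$ and $\tau'$ uniform on $\{1,\dots,L\}$.

Put $A=C+\sigma$. Let $N=\tau$ if $\sigma=0$, and $N=\tau'$ otherwise. Then $\sigma$ is independent of $(C,N)$.

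The covariate is $X=(A,\tau,W)$, where $W$ is an independent uniform variable on $[0,1)$. Let $g=\delta A/2$. Since $\operatorname{Var}C=1/(2\sinh^2(\delta/2))\le2/\delta^2$, we have $\|g\|\le1$.

The seed $\omega$ is uniform on $[0,1)$. Each tree uses $W+\omega\bmod1$ to generate $(C,\sigma,N)$ from its conditional law given $(A,\tau)$. For fixed $\omega$, this triple is a function of $X$ with the joint law above. For fixed $X$, averaging over $\omega$ integrates over the conditional law.

At depth $t$, the tree's partition records $(C,N)$. It also records $\sigma$ if $N<t$, and $\mathbf 1\{\sigma=-1\}$ if $N=t$. These partitions are nested, and location $t$ uses depth $t$. In units of $\delta/2$, the tree's residual is $-\sigma$ if $N>t$. It is $\frac12$ if $(N,\sigma)=(t,0)$, it is $-\frac12$ if $(N,\sigma)=(t,1)$, and it is zero otherwise. With $q_j=\mathbb P(\sigma=j\mid A)$, the forest's residual is therefore
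$$R_t=\frac\delta2\Big[\frac{q_0}2\mathbf 1\{\tau=t\}+(q_{-1}-q_1)\frac{L-t}L-\frac{q_1}{2L}\Big].$$

The ratio $q_1/q_{-1}$ lies in $[e^{-2\delta},e^{2\delta}]$, so $|q_{-1}-q_1|\le\tanh\delta\le\delta$. Hence $\|R_t\|\le\frac12(\delta/\sqrt L+\delta^2)\le\varepsilon$.

Finally, $\mathbb Eq_j=1/3$ and $\tau$ is independent of $A$. The feasible policy $t=\tau$ therefore promises
$$\frac\delta2\Big(\frac16-\frac1{6L}\Big)\ge\frac\delta{24}.\qquad∎$$
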